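# Isabelle's Metalogic: Strong Normalization with Extensional Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metalogic of Isabelle is an impredicative higher-order logic with propositional and functional extensionality. In Isabelle's proof terms the equality axioms are constants that block normalization. We replace them by proof constructors that derive the same theorems, treat all other axioms as hypotheses, and give rewrite rules for the resulting calculus. We prove that the rules preserve the proved formula and are strongly normalizing and confluent on all well-typed proofs, open or closed. Substitution of equals along reflexivity reduces to the identity, and in a normal proof it survives only at atomic formulas. Strong normalization and confluence extend to extensional higher-order Heyting arithmetic, where normalizing closed proofs computes numerical witnesses.

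## 1 Introduction

Proof terms can be checked, and they can be run. Nipkow and Roßkopf [14] address the first use for Isabelle: they formalize its metalogic 𝓜 and verify a proof checker against it. The second use, normalization, underlies program extraction and Paulson's argument that object logics are represented correctly [15].

The obstacle to normalization is equality. The formalization in [14] governs it by seven axioms, which include propositional and functional extensionality. With them, proofs of A ⟹ B and B ⟹ A turn a proof of P A into a proof of P B. The result is headed by an axiom and does not reduce, even if P is a closed λ-term and there are no hypotheses. To make progress, a reduction rule has to inspect P. In an impredicative logic such rules easily destroy normalization [12], and Abel and Coquand [1] give a loop built from propositional extensionality itself.

Our main contribution is a calculus of proof terms for 𝓜 in which equality computes. Axioms other than the seven equality axioms become hypotheses. The calculus has the following properties.

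- It proves the same formulas as 𝓜 (Theorem 1).
- Every reduction sequence from a well-typed proof is finite. This holds under arbitrary hypotheses, with reduction allowed in every position (Theorem 2).
- Reduction of well-typed proofs is confluent, so their convertibility is decidable (Theorem 3).
- In a normal proof, equals are substituted for equals only in atomic formulas. A normal proof of a non-atomic formula without hypotheses ends in an introduction rule (Theorem 4).

The rules include two identity laws for open proofs. Substitution along reflexivity does nothing, and neither does substitution for a variable that does not occur.

We then add natural numbers, induction and Gödel's recursors for number-valued functionals. Strong normalization and confluence persist, and closed proofs of numerical existence statements evaluate to witnesses (Theorem 5).

Two ideas carry the proof. The first is a rule that substitutes at the head occurrence of a variable separately from its other occurrences, so that a substitution operator for a single variable suffices. The second is a reducibility argument in which quantifiers range only over objects that behave well along *every* strongly normalizing equality proof, reducible or not. This breaks the circularity caused by impredicativity.

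### 1.1 Related Work

The closest work is by Adams, Bezem and Coquand [2]. They give a computation rule for propositional extensionality in a predicative minimal logic and prove canonicity for a restricted, call-by-name reduction. Their logic has no quantifiers, and its equations are not propositions. They name these two features as the next steps. 𝓜 has both, impredicatively, and we obtain strong normalization and confluence for unrestricted reduction.

Paulson's normalization argument [15] explicitly sets the equality rules aside, and Gunther et al. [11] note that they need separate care. Isabelle's proof terms are due to Berghofer and Nipkow [6]. Berghofer [5] gives rewrite rules for transforming equational proofs, but we know of no normalization theorem for them that covers arbitrary proofs.

Gandy [8] interprets extensional type theory in intensional type theory by restricting quantifiers to self-related objects, and we borrow that idea. His translation can be combined with Girard's theorem [9], but this normalizes a proof of a different, relativized formula. Takahashi [18] proves cut admissibility for classical extensional type theory semantically, without a reduction relation. Benzmüller, Brown and Kohlhase [4] show that extensionality, if kept as an axiom, can simulate cut.

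Defining equality by its type and transport by the shape of the formula comes from observational type theory [3]. Cubical type theory [7] has similar rules, and we take the word "line" from there. Its normalization theorem [17] concerns a predicative theory. Pujet and Tabareau [16] combine observational equality with impredicative propositions, but their proofs of propositions are irrelevant and are never reduced.

We use Girard's reducibility candidates [9, 10]. The existence property of higher-order arithmetic is well known [13]. What is new in Theorem 5 is that witnesses are computed by confluent, terminating rewriting of the extensional proof itself.

## 2 Preliminaries

We write →\* for the reflexive transitive closure of a relation →. An object is *normal* if it has no reduct, and *strongly normalizing* if no infinite reduction starts from it.

Bound variables are renamed as needed, and substitution avoids capture. A bar, as in t̄, denotes a possibly empty list. Throughout, i ∈ {0, 1} and **j = 1 − i**.

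## 3 Types and Terms

We fix a wellformed theory Θ in the sense of [14] and use its wellformed types and terms. A *base type* is any type other than prop and the function types. In particular, type variables of any sort are base types. Every type has the form U₁ → … → Uₙ → V, where V is prop or a base type. We call V its *target*.

The *logical constants* are

> ⟹ : prop → prop → prop,  ⋀_T : (T → prop) → prop,  ≡_T : T → T → prop.

We write ⋀y. A for ⋀(λy. A). A *formula* is a term of type prop. Term variables and non-logical constants are called *rigid symbols*.

As in Isabelle, terms are identified up to βη-conversion, and s = t means that s and t are convertible. The free variables of a term are those of its βη-normal form.

For each type S we reserve an extra variable x of type S, the *hole*. It is not rigid and does not occur in terms. A *family over S* is like a term, except that it may contain this hole. We write t[a] for the result of filling the hole of t with a. A *motive* is a family of type prop.

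By uniqueness of normal forms, every motive has exactly one of the following shapes, with uniquely determined components:

1. A ⟹ B;
2. ⋀F;
3. f ≡ g at a function type;
4. A ≡ B at type prop;
5. x t̄;
6. an equation at a base type, or ξ t̄ with ξ rigid.

Motives and formulas of the last shape are *atomic*. Filling the hole of an atomic motive gives an atomic formula with the same head.

## 4 Logic

The judgment Γ ⊢ p : A says that the proof term p proves A. The context Γ assigns formulas to finitely many hypothesis variables h. We omit Γ where it does not change.

### 4.1 Basic Inference Rules

| Premises | Conclusion |
|---|---|
| (h : A) ∈ Γ | h : A |
| Γ, h : A ⊢ p : B | λh:A. p : A ⟹ B |
| p : A ⟹ B and q : A | p q : B |
| p : A, with y not free in Γ | Λy. p : ⋀y. A |
| p : ⋀F | p·t : F t |

### 4.2 Equality

| Premises | Conclusion |
|---|---|
| t has a base type | rfl(t) : t ≡ t |
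| p₀ : A₀ ⟹ A₁ and p₁ : A₁ ⟹ A₀ | ⟨p₀, p₁⟩ : A₀ ≡ A₁ |
| e : A₀ ≡ A₁ at type prop | πᵢ e : Aᵢ ⟹ Aⱼ |
| e : s ≡ t, with y not free in Γ | ext y. e : (λy. s) ≡ (λy. t) |
| e : f ≡ g at a function type | e@t : f t ≡ g t |
| e : a₀ ≡ a₁ and p : A[aᵢ] | trᵢ{A}(e, p) : A[aⱼ] |

The last constructor is called *transport*. Its motive A is a family over the type of a₀ and a₁. These two *endpoints* are part of the proof term, although we do not display them.

The constructors λ, Λ, ext, ⟨·,·⟩ and rfl are *introductions*. The forms p q, p·t, e@t and πᵢ e are *eliminations*.

Reflexivity at other types is an abbreviation:

> refl(t) = rfl(t) at base types,
> refl(A) = ⟨λh:A. h, λh:A. h⟩ at prop,
> refl(f) = ext y. refl(f y) at function types.

### 4.3 Axioms and Type Classes

A *postulate* of Θ is either of the following:

- the universal closure of a wellformed type instance of an axiom other than the seven equality axioms;
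- a class membership formula derivable by the type class rule of [14].

Postulates have no free term variables.

**Theorem 1.** *A formula is derivable in 𝓜 from Θ and a set H of formulas iff it has a proof term in a context consisting of members of H and postulates of Θ.*

*Proof.* From left to right we use induction on derivations. The rules for assumptions, ⟹ and ⋀ are those of Section 4.1. An instance of a non-equality axiom follows from its universal closure, and class membership formulas are postulates. The conclusions of the β and η rules are proved by refl. The equality axioms have the following proofs at all types:

| Axiom | Proof term |
|---|---|
| a ≡ a | refl(a) |
| a ≡ b ⟹ b ≡ a | λe. tr₀{x ≡ a}(e, refl(a)) |
| a ≡ b ⟹ b ≡ c ⟹ a ≡ c | λe. λe′. tr₀{a ≡ x}(e′, e) |
| A ≡ B ⟹ A ⟹ B | λe. π₀ e |
| (A ⟹ B) ⟹ (B ⟹ A) ⟹ A ≡ B | λp. λq. ⟨p, q⟩ |
| f ≡ g ⟹ a ≡ b ⟹ f a ≡ g b | λe. λe′. tr₀{f a ≡ g x}(e′, e@a) |
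| (⋀y. f y ≡ g y) ⟹ (λy. f y) ≡ (λy. g y) | λq. ext y. q·y |

Conversely, 𝓜 proves convertible terms equal, so derivability in 𝓜 respects conversion. The rules for rfl, pairs, π₀ and ext are applications of the first, fifth, fourth and seventh axiom. For π₁ we also use symmetry, and for @ congruence and reflexivity. For transport, congruence applied to λy. A[y] gives A[a₀] ≡ A[a₁], and we continue as for πᵢ. ∎

## 5 Reduction

We define reduction on *raw* proof terms. These are built from the constructors above and need not prove anything, but the terms and families inside them are well typed. Every rule may be applied in every position.

The **β-rules** are as follows, where t and y have the same type:

> (λh:A. p) q → p[q/h]
> (Λy. p)·t → p[t/y]
> (ext y. e)@t → e[t/y]
> πᵢ⟨p₀, p₁⟩ → pᵢ

The **η-rules** are as follows, where h and y are not free on the right:

> λh:A. p h → p
> Λy. p·y → p
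> ext y. e@y → e
> ⟨π₀ e, π₁ e⟩ → e

There is one **unfolding rule** for each non-atomic shape of motive. All transports in a rule have the same endpoints a₀, a₁, and h and y are fresh.

> (imp) trᵢ{A ⟹ B}(e, p) → λh:A[aⱼ]. trᵢ{B}(e, p (trⱼ{A}(e, h)))
>
> (all) trᵢ{⋀F}(e, p) → Λy. trᵢ{F y}(e, p·y)
>
> (fun) trᵢ{f ≡ g}(e, p) → ext y. trᵢ{f y ≡ g y}(e, p@y)
>
> (prop) trᵢ{A ≡ B}(e, p) → ⟨trᵢ{A ⟹ B}(e, π₀ p), trᵢ{B ⟹ A}(e, π₁ p)⟩
>
> (head) trᵢ{x t₁ … tₙ}(e, p) → πᵢ(e@t₁[aⱼ]@…@tₙ[aⱼ]) (trᵢ{aᵢ t₁ … tₙ}(e, p))

Finally there are two **identity rules**:

> (const) trᵢ{A}(e, p) → p, if x is not free in A
>
> (refl) trᵢ{A}(e, p) → p, if a₀ = a₁ and e is refl(a₀)

Rule (head) works in two stages. The inner transport keeps the head fixed and changes the arguments, leading from aᵢ t̄[aᵢ] to aᵢ t̄[aⱼ]. Then e changes the head, leading to aⱼ t̄[aⱼ]. The normal form of the new motive aᵢ t̄ can be much larger than the old motive and can contain more holes. Termination therefore does not follow by induction on motives.

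**Lemma 1.** *Let p → q.*

1. *Every free variable of q is free in p.*
2. *We have pθ → qθ for every substitution θ of terms for term variables and raw proof terms for hypothesis variables.*
3. *If Γ ⊢ p : A, then Γ ⊢ q : A.*

*Proof.* Part 1 holds by inspection. For part 2, note that θ neither replaces nor introduces holes. It therefore preserves the shapes 1–5 and the side conditions. It also commutes with refl and with the right-hand sides.

For part 3, typing is preserved by well-typed substitutions, by induction on derivations. This covers the β-rules. A free variable of the proved formula is free in the proof term or in Γ, and together with η-conversion of terms this covers the η-rules.

In (imp), h proves A[aⱼ], so trⱼ{A}(e, h) proves A[aᵢ]. Applying p gives B[aᵢ], and the outer transport gives B[aⱼ]. Rules (all), (fun) and (prop) eliminate the outer connective at aᵢ, transport the components, and reintroduce the connective at aⱼ. Rule (head) was checked above. Under the side condition of either identity rule, A[a₀] = A[a₁]. ∎

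The next lemma is needed for both termination and confluence.

**Lemma 2.** *Suppose an unfolding rule rewrites the raw proof term trᵢ{A}(e, p) at the root to r, and an identity rule also applies at the root. Then r →\* p.*

*Proof.* For (imp), (all), (fun) and (prop), the same identity rule applies to each transport displayed in r. Removing these transports leaves, respectively,

> λh. p h,  Λy. p·y,  ext y. p@y,  ⟨π₀ p, π₁ p⟩.

Each of these η-reduces to p.

For (head), the motive contains x, so e is refl(a₀). Then e@t̄[aⱼ] →\* ⟨λh. h, λh. h⟩, and the inner transport reduces to p by (refl). Hence r →\* (λh. h) p → p. ∎

## 6 Strong Normalization

### 6.1 Candidates

Let SN be the set of strongly normalizing raw proof terms. A raw proof term is *neutral* if it is not an introduction. In particular, transports are neutral. A *candidate* is a set C of raw proof terms such that:

- (CR1) C ⊆ SN;
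- (CR2) if p ∈ C and p → q, then q ∈ C;
- (CR3) if p is neutral and all its one-step reducts are in C, then p ∈ C.

SN is a candidate, and every candidate contains all hypothesis variables.

Let C and D be candidates. Let (tₖ, Cₖ), for k in a nonempty index set, be pairs of a term of some fixed type and a candidate. Define

> C ⇒ D = { p | p q ∈ D for all q ∈ C },
> C × D = { p | π₀ p ∈ C and π₁ p ∈ D },
> Allₖ(tₖ, Cₖ) = { p | p·tₖ ∈ Cₖ for all k },
> Extₖ(tₖ, Cₖ) = { p | p@tₖ ∈ Cₖ for all k }.

**Lemma 3.** *These four sets are candidates. Moreover:*

1. *If p[q/h] ∈ D for all q ∈ C, then λh:A. p ∈ C ⇒ D.*
2. *If p₀ ∈ C and p₁ ∈ D, then ⟨p₀, p₁⟩ ∈ C × D.*
3. *If p[tₖ/y] ∈ Cₖ for all k, then Λy. p ∈ Allₖ(tₖ, Cₖ) and ext y. p ∈ Extₖ(tₖ, Cₖ).*

*Proof.* This is the usual argument [10], with the η-cases added. CR1 holds because each member is a subterm of an element of SN, and CR2 is immediate. For CR3, an elimination applied to a neutral term is not a redex at the root. For C ⇒ D one also uses induction on the reductions of the argument.

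For 1, taking q = h shows p ∈ SN. We prove (λh. p) q ∈ D for q ∈ C by CR3 and induction on the reductions of p and q. The assumption passes to reducts of p by Lemma 1(2) and CR2. The β-reduct is p[q/h]. If p is r h and the abstraction is η-reduced, the result r q is again p[q/h].

Part 3 is the same argument. Here p ∈ SN follows from p[tₖ/y] ∈ SN by Lemma 1(2).

For 2, use CR3 and induction on the reductions of p₀ and p₁. A step from πᵢ⟨p₀, p₁⟩ that is not inside p₀ or p₁ yields pᵢ, whether it is a β-step or an η-step. ∎

**Lemma 4.** *Let e, p ∈ SN.*

1. *If A is atomic, then trᵢ{A}(e, p) ∈ SN.*
2. *If an unfolding rule rewrites trᵢ{A}(e, p) at the root to a member of a candidate C, then trᵢ{A}(e, p) ∈ C.*

*Proof.* For 1, only finitely many steps are possible inside e and p, and a root step returns a reduct of p or p itself.

For 2, write r(e, p) for the right-hand side of the unfolding rule. We show trᵢ{A}(e′, p′) ∈ C whenever e →\* e′ and p →\* p′, by CR3 and induction on the reductions of e′ and p′.

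Steps inside e′ or p′ are covered by the induction hypothesis. Unfolding gives r(e′, p′), which is in C because r(e, p) →\* r(e′, p′). An identity rule gives p′. In that case r(e′, p′) →\* p′ by Lemma 2, so p′ ∈ C. ∎

After this lemma the identity rules need no further attention.

### 6.2 Values and Lines

A *path* is a triple d = (a₀, a₁, e), where a₀ and a₁ are terms of the same type S and e ∈ SN. We do not require e to prove anything. Families considered along d are families over S.

A motive A *carries* a pair of candidates (C₀, C₁) along d if

> trᵢ{A}(e, p) ∈ Cⱼ for i = 0, 1 and all p ∈ Cᵢ.

By recursion on a type T we define *prevalues*, *lines* and *values* of type T. Each prevalue v has an associated term |v| of type T. For a family t of type T, the statement

> t : v₀ ∼_d v₁

says that t is a line from v₀ to v₁ along d. It always includes the *endpoint conditions* t[a₀] = |v₀| and t[a₁] = |v₁|.

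- **Base types.** A prevalue is a term, and |v| = v. Only the endpoint conditions are required of a line.
- **Type prop.** A prevalue v is a pair of a formula |v| and a candidate [v]. A line from v₀ to v₁ must carry ([v₀], [v₁]) along d.
- **Type U → V.** A prevalue v is a pair of a term |v| and a function u ↦ v(u) from Val(U) to Val(V), such that |v(u)| = |v| |u|. A line t from v₀ to v₁ must satisfy t s : v₀(u₀) ∼_d v₁(u₁) for all u₀, u₁ ∈ Val(U) and all s : u₀ ∼_d u₁.

In each case the set of values is

> Val(T) = { v | v is a prevalue of type T, and |v| : v ∼_d v for every path d }.

We call |v| : v ∼_d v the *constant line* of v.

The endpoints of d may have a type much larger than T. Had we required e to be a reducible proof of their equality, the definition would be circular. As it stands, paths are syntactic objects and the recursion is on T alone.

**Lemma 5.** *Let the target of T be a base type. Every term of type T is the term of exactly one value. Every family of type T is a line between the values of its endpoints, along any path.*

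*Proof.* By induction on T. The base case is the definition. For f of type U → V, the only possible function sends u to the unique value with term f |u|. The condition on lines holds by the induction hypothesis for V. In particular it holds for constant lines, so this prevalue is a value. ∎

**Lemma 6.** *Let c be a term of type U₁ → … → Uₙ → prop, and let Φ assign a candidate to each ū ∈ Val(U₁) × … × Val(Uₙ). Suppose that, for every path d and all lines tₖ : uₖ ∼_d u′ₖ between values, the motive c t̄ carries (Φ(ū), Φ(ū′)) along d. Then there is a value v with |v| = c and [v(u₁)…(uₙ)] = Φ(ū).*

*Proof.* For m = n, …, 0 we define prevalues w(u₁, …, uₘ) with terms c |u₁| … |uₘ|, and show that

> c t₁ … tₘ : w(u₁, …, uₘ) ∼_d w(u′₁, …, u′ₘ)

for all lines tₖ as in the statement. Taking constant lines then shows that these prevalues are values.

For m = n we use the candidate Φ(ū), and the claim is the assumption. For m < n we use the function u ↦ w(u₁, …, uₘ, u), whose results are already known to be values. By the definition of lines at function types, the claim for m follows from the claim for m + 1. ∎

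Every rigid symbol ξ is now the term of some value, which we denote by ⟦ξ⟧. If its target is a base type, use Lemma 5. Otherwise use Lemma 6 with Φ constantly SN, where the assumption is Lemma 4(1). In particular, Val(T) is never empty.

### 6.3 Logical Constants

For values v, w of type T we define a candidate Eq(v, w) by recursion on T:

> Eq(v, w) = SN at base types,
> Eq(v, w) = ([v] ⇒ [w]) × ([w] ⇒ [v]) at prop,
> Eq(v, w) = Extᵤ(|u|, Eq(v(u), w(u))) at U → V, where u ranges over Val(U).

**Lemma 7.** *The logical constants are the terms of values ⟦⟹⟧, ⟦⋀_T⟧ and ⟦≡_T⟧ such that*

> [⟦⟹⟧(v)(w)] = [v] ⇒ [w],
> [⟦⋀_T⟧(v)] = Allᵤ(|u|, [v(u)]), *where u ranges over* Val(T),
> [⟦≡_T⟧(v)(w)] = Eq(v, w).

*Proof.* We verify the assumption of Lemma 6 along a path d = (a₀, a₁, e). For a non-atomic motive it suffices, by Lemma 4(2), to show that the unfolded transport lies in the required candidate.

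*Implication.* Let A carry (C₀, C₁), let B carry (D₀, D₁), and let p ∈ Cᵢ ⇒ Dᵢ. For q ∈ Cⱼ we have trⱼ{A}(e, q) ∈ Cᵢ, and therefore

> trᵢ{B}(e, p (trⱼ{A}(e, q))) ∈ Dⱼ.

By Lemma 3(1), the right-hand side of (imp) lies in Cⱼ ⇒ Dⱼ.

*Quantifier.* Let F : v₀ ∼_d v₁ and p ∈ Allᵤ(|u|, [vᵢ(u)]). Each u ∈ Val(T) has a constant line along d, so F |u| carries ([v₀(u)], [v₁(u)]). Hence

> trᵢ{F |u|}(e, p·|u|) ∈ [vⱼ(u)].

By Lemma 3(3), the right-hand side of (all) lies in Allᵤ(|u|, [vⱼ(u)]).

*Equality.* Let s : v₀ ∼_d v₁ and t : w₀ ∼_d w₁ be lines between values of type T. We show by induction on T that s ≡ t carries (Eq(v₀, w₀), Eq(v₁, w₁)).

At a base type this is Lemma 4(1). At prop, apply the implication case to s ⟹ t and to t ⟹ s, and then apply Lemma 3(2) to the right-hand side of (prop).

At U → V, let u ∈ Val(U). Its constant line gives

> s |u| : v₀(u) ∼_d v₁(u) and t |u| : w₀(u) ∼_d w₁(u).

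For p ∈ Eq(vᵢ, wᵢ), the induction hypothesis yields

> trᵢ{s |u| ≡ t |u|}(e, p@|u|) ∈ Eq(vⱼ(u), wⱼ(u)).

By Lemma 3(3), the right-hand side of (fun) lies in Eq(vⱼ, wⱼ). ∎

So far the proof term in a path has been arbitrary. If it is reducible, the hole itself becomes a line.

**Lemma 8.** *Let v₀, v₁ ∈ Val(S) and e ∈ Eq(v₀, v₁). Then d = (|v₀|, |v₁|, e) is a path, and x : v₀ ∼_d v₁.*

*Proof.* By CR1, d is a path. Put a₀ = |v₀| and a₁ = |v₁|. If the target of S is a base type, use Lemma 5.

Otherwise let t̄ be a full list of argument lines along d, from values ū₀ to values ū₁. The endpoint conditions are immediate, so we must show that x t̄ carries ([v₀(ū₀)], [v₁(ū₁)]). Let p ∈ [vᵢ(ūᵢ)].

Since vᵢ is a value, aᵢ : vᵢ ∼_d vᵢ. Applying this line to t̄ gives aᵢ t̄ : vᵢ(ū₀) ∼_d vᵢ(ū₁). Hence

> trᵢ{aᵢ t̄}(e, p) ∈ [vᵢ(ūⱼ)].

The endpoint conditions give t̄[aⱼ] = |ūⱼ|. So e@t̄[aⱼ] ∈ Eq(v₀(ūⱼ), v₁(ūⱼ)), and

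> πᵢ(e@t̄[aⱼ]) ∈ [vᵢ(ūⱼ)] ⇒ [vⱼ(ūⱼ)].

Thus the right-hand side of (head) lies in [vⱼ(ūⱼ)], and Lemma 4(2) applies. ∎

### 6.4 Terms and Proofs

A *valuation* ρ maps each term variable to a value of its type. We write |ρ| for the substitution y ↦ |ρ(y)|. Constants have been interpreted above. For the remaining λ-terms, not yet taken up to conversion, put

> ⟦y⟧ρ = ρ(y),
> ⟦t s⟧ρ = (⟦t⟧ρ)(⟦s⟧ρ),
> ⟦λy. t⟧ρ = the pair of the term (λy. t)|ρ| and the function u ↦ ⟦t⟧ρ[y ↦ u].

**Lemma 9.** *For every term t:*

1. *⟦t⟧ρ is a value, and its term is t|ρ|.*
2. *If θ is a substitution of families with θ(y) : ρ₀(y) ∼_d ρ₁(y) for all y, then tθ : ⟦t⟧ρ₀ ∼_d ⟦t⟧ρ₁.*

*Moreover, ⟦t[s/y]⟧ρ = ⟦t⟧ρ[y ↦ ⟦s⟧ρ], and convertible terms have the same value.*

*Proof.* We prove 1 and 2 together by induction on t. Variables are immediate, constants have constant lines, and applications follow from the definition of lines at function types.

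Consider λy. t. Part 1 for t shows that ⟦λy. t⟧ρ is a prevalue. Given a line s : u₀ ∼_d u₁ between values, part 2 for t, with θ[y ↦ s], gives

> ((λy. t)θ) s : ⟦t⟧ρ₀[y ↦ u₀] ∼_d ⟦t⟧ρ₁[y ↦ u₁].

This is part 2 for λy. t. Taking ρ₀ = ρ₁ = ρ and θ = |ρ|, for an arbitrary d, shows that the prevalue is a value.

The substitution equation follows by induction on t, and it gives invariance under β. Invariance under η holds because a value of function type is determined by its term and its function. ∎

**Lemma 10.** *Let Γ ⊢ p : A and let ρ be a valuation. Let σ map each h, for (h : B) ∈ Γ, to a member of [⟦B⟧ρ]. Then the result p\* of applying |ρ| and σ simultaneously to p lies in [⟦A⟧ρ].*

*Proof.* By induction on the derivation. Hypotheses are covered by the assumption on σ. Eliminations follow from the equations of Lemma 7, using the value ⟦t⟧ρ for p·t and e@t. A proof rfl(t) is normal and so lies in SN. The other introductions follow from Lemma 3. For Λy and ext y we use the induction hypothesis with ρ[y ↦ u] for every value u. This does not affect Γ, in which y is not free.

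It remains to treat trᵢ{A}(e, q), where e : a₀ ≡ a₁ and q : A[aᵢ]. Put vₖ = ⟦aₖ⟧ρ for k = 0, 1. By the induction hypothesis, e\* ∈ Eq(v₀, v₁). By Lemma 8,

> x : v₀ ∼_d v₁, where d = (|v₀|, |v₁|, e\*).

Let z be a fresh variable. Apply Lemma 9(2) to the formula A[z] and the valuations ρ[z ↦ v₀] and ρ[z ↦ v₁]. Use the line x for z and constant lines for all other variables. It follows that the motive A|ρ| carries

> ([⟦A[a₀]⟧ρ], [⟦A[a₁]⟧ρ])

along d. The induction hypothesis gives q\* ∈ [⟦A[aᵢ]⟧ρ]. Hence trᵢ{A|ρ|}(e\*, q\*) ∈ [⟦A[aⱼ]⟧ρ]. ∎

**Theorem 2.** *If Γ ⊢ p : A, then p is strongly normalizing.*

*Proof.* Let ρ send each variable to the value it received as a rigid symbol in Section 6.2, and let σ be the identity. Then p\* is p, and Lemma 10 places it in a candidate. ∎

## 7 Confluence and Normal Forms

**Theorem 3.** *Reduction is confluent on well-typed proof terms. Each of them has a unique, computable normal form, and their convertibility is decidable.*

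*Proof.* By Theorem 2, Lemma 1(3) and Newman's lemma, it suffices to prove local confluence. Steps at disjoint positions commute. We may therefore assume that one step is at the root.

*Both steps are at the root.* Distinct rules overlap only at transports. At most one unfolding rule applies, and the two identity rules have the same result. The remaining case is Lemma 2.

*The second step is inside a proof term matched by a metavariable of the root rule.* Side conditions survive this step by Lemma 1(1). The two results are joined by performing the root step on one side, and the inner step on every copy on the other side. For the β-rules this uses Lemma 1(2). For ⟨π₀ e, π₁ e⟩ we first repeat the inner step in the other copy of e. No step is possible inside the argument refl(a₀) of (refl), which is normal.

*The second step overlaps the pattern of the root rule.* This happens only between a β-rule and the matching η-rule:

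- In (λh. p h) q, both steps give p q.
- In λh:A. (λk:B. p) h, both steps give λk:B. p, since A = B by typing.
- The cases for Λ and ext are the same as these two.
- In πᵢ⟨π₀ e, π₁ e⟩, both steps give πᵢ e.
- In ⟨π₀⟨p, q⟩, π₁⟨p, q⟩⟩, both results reduce to ⟨p, q⟩.

The side conditions of all rules are decidable, so normal forms can be computed and compared. ∎

A *spine* is a hypothesis variable followed by zero or more eliminations.

**Theorem 4.** *Every normal well-typed proof term is an introduction, a spine, or a transport whose motive is atomic and contains the hole. In particular, a normal proof of a non-atomic formula in the empty context is an introduction.*

*Proof.* By induction on the proof term. A transport with any other motive is a redex.

Consider an elimination. Its principal premise proves a non-atomic formula, so it is not a transport with an atomic motive. It is not an introduction either, because by typing this would form a β-redex. By the induction hypothesis it is a spine, and so is the whole term. ∎

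The remaining transports cannot be avoided. Let A, B and F be distinct variables, and assume A ⟹ B, B ⟹ A and F A. Then F B is provable, but neither by a spine nor by an introduction.

They do not obstruct computation with data.

**Corollary.** *Every proof of ⋀X. X ⟹ (X ⟹ X) ⟹ X in the empty context reduces to exactly one Church numeral ΛX. λz. λs. s (… (s z)).*

*Proof.* By Theorem 4, the normal form is ΛX. λz. λs. q with q : X. An atomic motive with an instance X is X itself, which contains no hole. So q is a spine, either z or s q′ with q′ : X, and we conclude by induction. Uniqueness is Theorem 3. ∎

## 8 Arithmetic

We add a base type nat and the constants 0 and Suc. For each type T with target nat we add a recursor of type T → (nat → T → T) → nat → T. Conversion of terms is extended by

> rec a f 0 = a,  rec a f (Suc t) = f t (rec a f t).

Terms still have unique normal forms, as in Gödel's system T. None of the new constants can head a formula, so the six shapes of motives are unchanged.

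There are two new proof constructors, both neutral:

| Premises | Conclusion |
|---|---|
| e : 0 ≡ Suc t | absurd_A(e) : A |
| p : F 0 and q : ⋀y. F y ⟹ F (Suc y) | ind_F(p, q, t) : F t |

There are three new reduction rules:

> ind_F(p, q, 0) → p
>
> ind_F(p, q, Suc t) → (q·t) ind_F(p, q, t)
>
> (nat) trᵢ{s ≡ t}(e, rfl(b)) → rfl(s[aⱼ]), if s and t have type nat and s[aⱼ] = t[aⱼ]

Injectivity of Suc follows from the definable predecessor function. The other connectives have their usual impredicative definitions, in particular

> ∃z. A = ⋀R. (⋀z. A ⟹ R) ⟹ R.

The system thus contains extensional higher-order Heyting arithmetic. We call a proof *closed* if it has no hypotheses and no free term variables.

**Theorem 5.** *In the extended calculus, reduction preserves typing and is strongly normalizing and confluent on well-typed proof terms. If nat is the only base type, and 0, Suc and the recursors are the only non-logical constants, then moreover:*

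1. *Every closed normal proof is an introduction.*
2. *A closed proof of ∃z. A, with z of type nat, has a normal form ΛR. λk. (k·n) q, where n is a numeral and A[n/z] has a closed proof.*

*Proof.* The new rules satisfy Lemma 1 by inspection. Lemmas 2, 3 and 4(2) are unaffected. In Lemma 4(1), a root step may now also return some rfl(t), which is normal. Lemmas 5–8 therefore hold as before.

The new constants receive their values from Lemma 5. The two sides of a recursor equation have a type with target nat, so their values are determined by their terms and coincide. Thus Lemma 9 holds too.

Lemma 10 has two new cases. If e ∈ SN, then absurd_A(e) lies in every candidate, by CR3 and induction on the reductions of e.

For ind, let v be the value of F, and let

> p ∈ [v(0)],  q ∈ Allₜ(t, [v(t)] ⇒ [v(Suc t)]),

where t ranges over the terms of type nat. We show ind(p, q, t) ∈ [v(t)] by CR3. The main induction is on the number of leading Suc in t, and the side induction is on the reductions of p and q. If t = 0, the root reduct is p. If t = Suc t′, it is (q·t′) ind(p, q, t′), which lies in [v(t)] by the main induction hypothesis. Otherwise there is no root step. This proves strong normalization.

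The only new overlaps are between (nat) and the identity rules. There s[aⱼ] = s[aᵢ], and s[aᵢ] = b by typing. Both steps give rfl(b), so confluence follows as before.

Now assume the restricted signature, and let R be a variable of type prop. A normal term of type nat with no free variable other than R is a numeral. Indeed, its head must be 0, Suc or a recursor. In the last case the recursion argument is a numeral by induction, which gives a redex.

Let Γ be empty or consist of k : ⋀z. A ⟹ R, where A has no free variable other than z. We claim that a normal proof in Γ with no free term variable other than R is an introduction or a spine. Note that no spine in Γ proves an equation. We use induction on the proof term.

- The principal premise of an elimination is not an introduction, so it is a spine.
- In ind_F(p, q, t), the term t is a numeral, so this proof is not normal.
- In absurd_A(e), the proof e would be some rfl(t), which cannot prove 0 ≡ Suc t′.
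- The motive of a normal transport is atomic and contains the hole. The only rigid symbol that could head it is R, which takes no arguments. So the motive is an equation s ≡ t at type nat, and the transported proof is some rfl(b). All inference rules are sound in the full set-theoretic model with two truth values, and Γ holds there when R is true. Hence the numerals s[aⱼ] and t[aⱼ] are equal, and (nat) applies. So this proof is not normal either.

The claim gives part 1. Applied three times, it shows that the normal form in part 2 is ΛR. λk. (k·n) q, where n is a numeral and q proves A[n/z] from k. Substituting ⋀X. X ⟹ X for R, and Λz. λh. ΛX. λh′. h′ for k, turns q into a closed proof. ∎

A closed proof p of ⋀y. ∃z. A, with y and z of type nat, is therefore a program. Normalizing p·m for a numeral m yields a witness for m, and the witness does not depend on the reduction strategy.

## 9 Running the Rules

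Rule (refl) inspects the equality proof. It is tempting to drop this test and remove every transport whose endpoints are convertible. The example of Abel and Coquand [1] shows that Theorem 2 would then fail. Let

> ⊤ = ⋀X. X ⟹ X,
> I = λh:⊤. h,
> δ = λh:⊤. (h·(⊤ ⟹ ⊤)) I h,
> ω = ΛX. λk:X. tr₀{x}(⟨λh. k, λh. I⟩, δ).

Here δ proves ⊤ ⟹ ⊤, the pair proves (⊤ ⟹ ⊤) ≡ X, and ω proves ⊤. By β-steps,

> δ ω →\* tr₀{x}(⟨λh. I, λh. I⟩, δ) ω.

Both endpoints are now ⊤ ⟹ ⊤, so the stronger rule would return δ ω and loop. With our rules, (head) applies the first component of the pair. The transport reduces to I, and δ ω has the normal form ΛX. λk:X. k.

The η-rules cannot simply be omitted either. For a hypothesis h : X ⟹ X, the proof tr₀{X ⟹ X}(refl(X), h) reduces both to h and to λk. h k. Without η these would be distinct normal forms.

## 10 Trust Assumptions

The proofs are carried out in ordinary set theory and have not been mechanized. They use the following facts without proof:

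- Simply typed βη-reduction is strongly normalizing and confluent, also in the presence of Gödel's recursors. This is Tait's method [10] with the η-case as in Lemma 3. The recursor rules add no critical pairs.
- A strongly normalizing, locally confluent relation is confluent (Newman's lemma).
- 𝓜 proves βη-convertible terms equal, by its β and η rules and its congruence rules [14].

Theorem 2 contains strong normalization of system Fω, which is not provable in higher-order arithmetic [9]. A mechanization would need a stronger foundation, for example Isabelle/ZF.

## 11 Future Work

The axioms of an object logic do not compute in our calculus. For Isabelle/HOL this applies in particular to excluded middle, choice and type definitions. It would be interesting to combine transport with control operators.

We also rely on the fact that formulas of 𝓜 do not contain proofs. This is why one hole at a time is enough and lines need no higher coherence conditions. We do not know whether the two identity rules, confluence and strong normalization can be retained together in the Calculus of Constructions.

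Finally, the translations in Theorem 1 are effective. A normalizer could be placed in front of the verified checker of [14], and it would not have to be trusted, because its output can be checked again.

## References

1. A. Abel, T. Coquand. Failure of normalization in impredicative type theory with proof-irrelevant propositional equality. *Logical Methods in Computer Science* 16(2), 2020.
2. R. Adams, M. Bezem, T. Coquand. A normalizing computation rule for propositional extensionality in higher-order minimal logic. *TYPES 2016*. arXiv:1610.00026.
3. T. Altenkirch, C. McBride, W. Swierstra. Observational equality, now! *PLPV 2007*.
4. C. Benzmüller, C. E. Brown, M. Kohlhase. Cut-simulation and impredicativity. *Logical Methods in Computer Science* 5(1), 2009.
5. S. Berghofer. *Proofs, Programs and Executable Specifications in Higher Order Logic*. PhD thesis, TU München, 2003.
6. S. Berghofer, T. Nipkow. Proof terms for simply typed higher order logic. *TPHOLs 2000*.
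7. C. Cohen, T. Coquand, S. Huber, A. Mörtberg. Cubical type theory: a constructive interpretation of the univalence axiom. *TYPES 2015*.
8. R. O. Gandy. On the axiom of extensionality, Part I. *Journal of Symbolic Logic* 21, 1956.
9. J.-Y. Girard. *Interprétation fonctionnelle et élimination des coupures de l'arithmétique d'ordre supérieur*. Thèse d'État, Université Paris VII, 1972.
10. J.-Y. Girard, Y. Lafont, P. Taylor. *Proofs and Types*. Cambridge University Press, 1989.
11. E. Gunther, M. Pagano, P. Sánchez Terraf, M. Steinberg. The formal verification of the ctm approach to forcing. arXiv:2210.15609.
12. R. Harper, J. C. Mitchell. Parametricity and variants of Girard's J operator. *Information Processing Letters* 70, 1999.
13. J. Lambek, P. J. Scott. *Introduction to Higher Order Categorical Logic*. Cambridge University Press, 1986.
14. T. Nipkow, S. Roßkopf. Isabelle's metalogic: formalization and proof checker. *CADE-28*, 2021.
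15. L. C. Paulson. The foundation of a generic theorem prover. *Journal of Automated Reasoning* 5, 1989.
16. L. Pujet, N. Tabareau. Impredicative observational equality. *POPL 2023*.
17. J. Sterling, C. Angiuli. Normalization for cubical type theory. *LICS 2021*.
18. M. Takahashi. Simple type theory of Gentzen style with the inference of extensionality. *Proceedings of the Japan Academy* 44, 1968.
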